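# Vertex Mirroring in Set Membership Global Optimization: Convergence on All Polytopes Holds Exactly for μ ≥ 2

Claude

*Autonomous unpublished manuscript*

## Abstract

Set Membership Global Optimization (SMGO) minimizes a Lipschitz black-box function on a polytope, using the largest observed slope inflated by a factor $\mu>1$. Its convergence theorem assumes that every vertex has been sampled. To avoid that cost, Sabug, Ruiz and Fagiano give each vertex the value of its nearest sample, and state that the guarantee survives. We determine how far this is true when the mirrored values enter the exploration uncertainty but not the slope estimate, and the exploitation parameter is positive. For $\mu\ge2$, every run converges on every polytope in $\mathbb R^D$, at the worst-case optimal order $n^{-1/D}$. For each $\mu\in(1,2)$ and $D\ge2$, we construct a thin polytope and a smooth cost on which SMGO fails from all starting points outside a set of arbitrarily small relative volume. If $\mu<11/9$, the cost can be linear. From a special initial design, failure also occurs on $[0,1]^{12}$ for all $1<\mu<\sqrt6-\sqrt2$, a range that contains the published setting $\mu=1.025$. A different vertex estimate restores convergence for every $\mu>1$.

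## 1. Introduction

When a cost function is known only through experiments or simulations, each evaluation is expensive and must be chosen with care. Lipschitz-based methods make this choice using the bounds that earlier evaluations impose on the function. The Lipschitz constant is seldom known, so it is usually replaced by the largest observed slope times a safety factor [2].

Such estimates can destroy global convergence. Hansen, Jaumard and Lu [3] showed that a fixed factor does not prevent this kind of method from missing the optimum. Bull [4] found a related failure for expected improvement with estimated parameters. Known remedies add random exploration [5] or let the factor grow [6].

The SMGO algorithm of Sabug, Ruiz and Fagiano [1] keeps a fixed factor $\mu>1$. It explores by sampling the midpoint of two data points at which the upper and lower bounds are farthest apart. Midpoints stay in the convex hull of the data, so the convergence result [1, Theorem 1] assumes that all vertices of the search set have been evaluated. On a box, this takes $2^D$ evaluations.

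Section 5.1 of [1] therefore introduces *vertex mirroring*: each vertex borrows the value of its nearest sample. It is stated there, without a separate proof, that the vertex assumption is then unnecessary. The benchmarks of [1] start from a single point and use $\mu=1.025$. The later algorithm SMGO-$\Delta$ [7] obtains convergence by rewarding the age of its candidates, so its analysis does not cover mirroring. We know of no earlier analysis that does.

We find exactly how far the convergence theorem extends in this direction. All results concern the algorithm specified in Section 3, in which mirrored values are used only in the exploration uncertainty and the exploitation parameter is positive. The contributions are the following.

- **Convergence for $\mu\ge2$.** On every polytope, the optimality gap is $O(n^{-1/D})$. On boxes, $\mu>\sqrt2$ suffices (Theorem 1).
- **Failure for every $\mu\in(1,2)$.** In each dimension $D\ge2$, there is a thin polytope on which SMGO fails for a smooth cost, from all starting points outside a tip of arbitrarily small relative volume. A linear cost fails from the same starting points if $\mu<11/9$, and from a three-point initial design for every $\mu<2$ (Theorem 2).
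- **Failure on a cube.** For $1<\mu<\sqrt6-\sqrt2\approx1.0353$, there are a smooth cost and an initial design of 929 points in $[0,1]^{12}$ from which SMGO never leaves a tiny ball around the center (Theorem 3).
- **A repair.** If the central Set Membership estimate replaces the mirrored value, convergence holds for every $\mu>1$ (Proposition 1).

The mechanism differs from that of [3]. In our linear examples, the inflated slope exceeds the true Lipschitz constant, and the bounds built from the samples are valid. The run fails because the mirrored values contradict the samples and make the computed uncertainty negative.

Section 2 states the problem and Section 3 specifies the algorithm. Section 4 proves convergence, Section 5 gives the counterexamples, and Section 6 gives the repair. Section 7 concludes.

## 2. Problem Statement

Let $\mathcal X\subset\mathbb R^D$ be a compact convex polytope with nonempty interior and vertex set $V$. All norms are Euclidean. Two assumptions hold throughout.

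**Assumption 1.** The cost $f_o:\mathcal X\to\mathbb R$ is Lipschitz with unknown constant $\gamma_o$, and its evaluations are exact.

**Assumption 2.** The overestimation parameter satisfies $\mu>1$, and the exploitation parameter satisfies $\alpha>0$.

Let $X^{\langle n\rangle}$ be the set of the first $n$ sampled points. The initial design $X^{\langle n_0\rangle}$, with $n_0\ge1$, need not contain any vertex. The optimality gap and the covering radius are

$$
\delta^{\langle n\rangle}=\min_{X^{\langle n\rangle}}f_o-\min_{\mathcal X}f_o,
\qquad
h^{\langle n\rangle}=\max_{x\in\mathcal X}\operatorname{dist}(x,X^{\langle n\rangle}).
$$

They satisfy $\delta^{\langle n\rangle}\le\gamma_oh^{\langle n\rangle}$. We say that a run *converges* if $\delta^{\langle n\rangle}\to0$.

**Problem 1.** Find all $\mu$ for which SMGO with mirrored vertices converges for every polytope, cost and initial design.

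## 3. SMGO with Mirrored Vertices: Algorithm

We omit the superscript $\langle n\rangle$ when the iteration is fixed.

### 3.1. Preliminaries: slope estimate and bounds

Fix a floor $\gamma_{\min}\in(0,1]$, which plays the role of the small initial estimate in [1]. Set

$$
\gamma=\max\Big\{\gamma_{\min},\ \max_{y\ne y'\in X}\frac{|f_o(y)-f_o(y')|}{\|y-y'\|}\Big\},\tag{1}
$$

$$
\underline z(x)=\max_{y\in X}\big(f_o(y)-\mu\gamma\|x-y\|\big),\qquad
\overline z(x)=\min_{y\in X}\big(f_o(y)+\mu\gamma\|x-y\|\big).
$$

The uncertainty $\lambda=\overline z-\underline z$ satisfies

$$
2(\mu-1)\gamma\operatorname{dist}(x,X)\le\lambda(x)\le2\mu\gamma\operatorname{dist}(x,X).\tag{2}
$$

The left inequality is [1, Lemma 4]. It follows from $|f_o(y)-f_o(y')|\le\gamma(\|x-y\|+\|x-y'\|)$. For the right one, use the nearest sample in both bounds.

### 3.2. Exploitation (Mode $\theta$)

Let $\hat x$ be a best sample. Mode $\theta$ searches the segments from $\hat x$ to the other samples. By [1, Section 3.2], any point $x$ that it accepts satisfies

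$$
x\in\operatorname{conv}X,\qquad
\underline z(x)=f_o(\hat x)-\mu\gamma\|x-\hat x\|\le f_o(\hat x)-\alpha\gamma.\tag{3}
$$

We use nothing else about this mode. For every sample $y$ we have $\underline z(x)\ge f_o(\hat x)-\mu\gamma\|x-y\|$. Hence (3) implies

$$
\operatorname{dist}(x,X)\ge\alpha/\mu.\tag{4}
$$

### 3.3. Exploration (Mode $\psi$)

For $p\in X\cup V$, let $w(p)$ be a nearest sample, and put

$$
R(p)=\|p-w(p)\|,\qquad z(p)=f_o(w(p)).
$$

Adding the mirrored values to both bounds gives the uncertainty

$$
\tilde\lambda(x)=\min_{p,q\in X\cup V}\Big[z(p)-z(q)+\mu\gamma\big(\|x-p\|+\|x-q\|\big)\Big]\le\lambda(x).\tag{5}
$$

The candidate set is $\mathcal M=\{(y+p)/2:\ y\in X,\ p\in X\cup V,\ p\ne y\}$. Mode $\psi$ samples a point $x\in\mathcal M$ such that

$$
\tilde\lambda(x)\ge\Lambda:=\max_{m\in\mathcal M\setminus X}\tilde\lambda(m).\tag{6}
$$

A *run* is any infinite sequence in which each new sample satisfies (3) or is a candidate satisfying (6). Our theorems hold for every run. They therefore do not depend on tie-breaking, or on whether candidates already sampled are discarded.

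**Remark 1.** In [1, Section 5.1], mirrored values are introduced to compute the uncertainty of the midpoints. Equation (5) is our formalization of that description. The values do not enter (1) or Mode $\theta$, and all bounds are computed exactly. We make no claim about other readings, the cached updates of [1, Section 5.2], or the released software.

## 4. Theoretical Properties

Let $\varphi$ be the largest angle that two points of $\mathcal X$ subtend at a vertex. The cone of $\mathcal X$ at each vertex is closed and contains no line, so $\varphi<\pi$. Define

$$
\kappa=\max\{1,\,2\sin(\varphi/2)\}<2.
$$

For a box with $D\ge2$, $\kappa=\sqrt2$. Three lemmas lead to the convergence theorem.

**Lemma 1.** For $p\in X\cup V$ and $y\in X$, we have $|z(p)-z(y)|\le\kappa\gamma\|p-y\|$.

*Proof.* For $p\in X$, this follows from (1). Otherwise put $r=R(p)$ and $s=\|p-y\|\ge r$. Then

$$
\|w(p)-y\|^2\le r^2+s^2-2rs\cos\varphi.
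$$

The right side is convex in $r\in[0,s]$, so it is at most $\max\{s^2,\,2s^2(1-\cos\varphi)\}=\kappa^2s^2$. Now apply (1). ∎

No such bound holds between two vertices, since nearby vertices can mirror very different values. The next lemma finds a candidate at which these pairs have little effect. Write $\bar R=\max_{c\in V}R(c)$. By the triangle inequality, every $p\in X\cup V$ satisfies

$$
\begin{aligned}
z(p)+\mu\gamma\|x-p\|&\ge\overline z(x)-\mu\gamma R(p),\\
z(p)-\mu\gamma\|x-p\|&\le\underline z(x)+\mu\gamma R(p).
\end{aligned}\tag{7}
$$

**Lemma 2.** Let $\mu>\kappa$ and $\beta=(\mu-\kappa)/(4\mu)$. If $\bar R>0$, then $\Lambda\ge\mu\gamma\beta^{|V|}\bar R$.

*Proof.* The $|V|$ intervals $[\beta^{k+1}\bar R,\beta^k\bar R)$, $0\le k<|V|$, are disjoint, and at most $|V|-1$ vertices have $R(c)<\bar R$. So there is $r\in[\beta^{|V|-1}\bar R,\bar R]$ such that no vertex has $R(c)\in[\beta r,r)$.

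Among the vertices with $R(c)\ge r$, choose $c$ to maximize

$$
z(c)-\mu\gamma R(c).
$$

Put $m=(c+w(c))/2$. Then $\operatorname{dist}(m,X)=R(c)/2\ge r/2$, so $m\in\mathcal M\setminus X$.

Let $q\in X\cup V$. If $R(q)\ge r$, then $\|m-q\|\ge R(q)-R(c)/2$, and the choice of $c$ gives

$$
z(q)-\mu\gamma\|m-q\|\le z(c)-\mu\gamma R(c)/2\le\underline z(m).
$$

Otherwise $R(q)<\beta r$, and (7) applies. In both cases,

$$
z(q)-\mu\gamma\|m-q\|\le\underline z(m)+\mu\gamma\beta r.\tag{8}
$$

Now let the sample $y$ attain $\underline z(m)$. By Lemma 1, every $p\in X\cup V$ satisfies

$$
z(p)+\mu\gamma\|m-p\|-\underline z(m)\ge(\mu-\kappa)\gamma\big(\|m-p\|+\|m-y\|\big)\ge2\mu\gamma\beta r.
$$

Together with (8), this gives $\tilde\lambda(m)\ge\mu\gamma\beta r\ge\mu\gamma\beta^{|V|}\bar R$. ∎

We also use a result of Dilworth, Howard and Roberts [8, Theorem 1 and Remark 2.7]: *if all midpoints of a set $A\subset\mathbb R^D$ are within $\rho$ of $A$, then all points of $\operatorname{conv}A$ are within $K_D\rho$ of $A$, where $K_D=2+\log_2D$.*

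**Lemma 3.** If $\mu>\kappa$, there is $C_1=C_1(\mathcal X,\mu)$ such that $h\le C_1\Lambda/\gamma$ at every iteration.

*Proof.* Let $\rho=\max_{y,y'\in X}\operatorname{dist}((y+y')/2,X)$. Every vertex is within $\bar R$ of $X$, so every point of $\mathcal X$ is within $\bar R$ of $\operatorname{conv}X$. Hence

$$
0<h\le\bar R+K_D\rho.\tag{9}
$$

If $\rho>0$, apply (2) and (7) at a midpoint attaining $\rho$ to get

$$
\Lambda\ge2(\mu-1)\gamma\rho-2\mu\gamma\bar R.\tag{10}
$$

It follows that $\Lambda>0$: use Lemma 2 if $\bar R>0$, and (9)–(10) otherwise. So (10) also holds when $\rho=0$, and the bound of Lemma 2 also holds when $\bar R=0$. These two inequalities bound $\bar R$ and $\rho$ by constant multiples of $\Lambda/\gamma$. Substitute in (9). ∎

**Theorem 1.** Let $\mu>\kappa$, which holds on every polytope if $\mu\ge2$. There is $C=C(\mathcal X,\mu,\alpha)$ such that every run, from every initial design, satisfies

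$$
\delta^{\langle n\rangle}\le\gamma_oh^{\langle n\rangle}\le C\gamma_o(n-n_0)^{-1/D}\qquad(n>n_0).
$$

*Proof.* Let $\Delta=\operatorname{diam}\mathcal X$ and $\nu=\min\{1,\ 1/(2\mu C_1),\ \alpha/(\mu\Delta)\}$. Each new sample is at distance at least $\nu h$ from $X$. For Mode $\theta$, this follows from (4). For Mode $\psi$, it follows from (2), (5), (6) and Lemma 3.

The run is thus a relaxed greedy packing in the sense of [9], and the usual volume argument applies. Since $h$ is nonincreasing, the open balls of radius $\nu h^{\langle n\rangle}/2$ around the $n-n_0$ new samples are disjoint. They lie in a ball of radius $2\Delta$. Comparing volumes gives the claim with $C=4\Delta/\nu$. ∎

No deterministic method improves the order $n^{-1/D}$ in the worst case over Lipschitz costs [10]. The constant has not been optimized.

## 5. Counterexamples

### 5.1. Failure for every $\mu<2$

Consider a very thin polytope on which the cost is the first coordinate, and two consecutive sample values $a<b$. Vertices just to the left and right of $(a+b)/2$ mirror values that differ by at least $b-a$. Each point between the samples then lies on a path of length about $(b-a)/2$ joining data that differ by at least $b-a$. Its uncertainty is negative if $\mu<2$. We build a polytope that forces SMGO into this configuration.

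Fix $\mu\in(1,2)$ and $D\ge2$. Choose $T$ and $\tau>0$ with

$$
T\ge\frac{30}{\mu-1},\qquad \tau\le\frac{\min\{\mu-1,\,2-\mu\}}{50},\qquad \frac1\tau\in\mathbb N.
$$

In particular, $\tau\le0.01$. Put $H=\tau/D$ and $W=\{3,3+\tau,\dots,5\}$. Let $P$ be the convex hull of

$$
(0,0),\qquad (T,0),\qquad \big(u,\ Hu(10-u)/25\big)\quad(u\in W).
$$

All these points are vertices of $P$, because the arc is strictly concave and increasing on $[0,5]$. Set

$$
\mathcal X=P\times[0,H]^{D-2}.\tag{11}
$$

Write $t(x)$ for the first coordinate, or *abscissa*, of $x$. The vertex abscissae are exactly $\{0,T\}\cup W$, and

$$
|t(x)-t(y)|\le\|x-y\|\le|t(x)-t(y)|+\tau\qquad(x,y\in\mathcal X).\tag{12}
$$

In Lemmas 4–6 the cost is $f_o=t$, so $\gamma\le1$. We write $\hat t=t(\hat x)$ for the smallest sampled abscissa.

**Lemma 4.** If $\hat t>5$, the next sample has abscissa outside $[3,5]$.

*Proof.* Mode $\theta$ stays in $\operatorname{conv}X$, so consider Mode $\psi$. A point $x$ with $t(x)\in[3,5]$ is within $3\tau/2$ of a vertex. Taking that vertex as both $p$ and $q$ in (5) gives $\tilde\lambda(x)\le6\gamma\tau$.

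We exhibit a better candidate $m$. If $\hat t\ge5.5$, take the midpoint of $\hat x$ and a vertex of abscissa $5$. Otherwise take the midpoint of $\hat x$ and a vertex of abscissa $0$. In both cases $t(m)<\hat t$, and $m$ is at distance at least $1/4$ from $X\cup V$. Hence every $p\in X\cup V$ satisfies

$$
z(p)+\mu\gamma\|m-p\|\ge\hat t+\gamma/4.
$$

By (1) and (12), every $q\in X\cup V$ satisfies $z(q)\le\hat t+\gamma\big(t(w(q))-\hat t+\tau\big)$. If $t(q)\le5$, then $t(w(q))\le\hat t+\tau$. Otherwise $q$ is a sample or has abscissa $T$, and then $t(w(q))-\hat t\le t(q)-\hat t\le\|m-q\|$. In both cases,

$$
z(q)-\mu\gamma\|m-q\|\le\hat t+2\gamma\tau.
$$

Thus $\Lambda\ge\gamma(1/4-2\tau)>6\gamma\tau$. ∎

**Lemma 5.** Let $y$ be a sample with $t(y)\ge\hat t+\tau$. A point $x$ accepted by Mode $\theta$ satisfies

$$
\hat t\le t(x)\le\hat t+\frac{\mu-1}{2\mu}\big(t(y)-\hat t\big)+\frac\tau2.
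$$

*Proof.* The first inequality holds because $x\in\operatorname{conv}X$. By (3), we have $t(y)-\mu\gamma\|x-y\|\le\hat t-\mu\gamma\|x-\hat x\|$. With $\gamma\le1$ and (12), this gives

$$
\frac{t(y)-\hat t}{\mu}\le|t(y)-t(x)|-\big(t(x)-\hat t\big)+\tau.
$$

If $t(x)\ge t(y)$, the right side is nonpositive, which is impossible. So $t(x)<t(y)$, and rearranging proves the claim. ∎

Call $(a,b)$ a *trap* if $a<b$ are consecutive sampled abscissae, $b-a\ge1$, and $s=(a+b)/2\in[3.5,4.9]$.

**Lemma 6.** Let $(a,b)$ be a trap and let Mode $\psi$ select $x$. Then $t(x)\notin[a,b]$. Moreover, if $t(x)<\hat t$, then $\hat t\ge b-\mu s-11\tau$.

*Proof.* We first show that $\Lambda\ge-2\tau$. The samples at $a$ and $b$ give $\gamma\ge1-\tau$, so $\mu\gamma\ge(\mu+1)/2$.

Let $y$ be a sample with the largest abscissa $e$. If $e<T$, let $m$ be the midpoint of $y$ and a vertex of abscissa $T$. If $e=T$, let $m$ be the midpoint of $y$ and the nearest other sample. In both cases $m\in\mathcal M\setminus X$ and $T/2\le t(m)\le(e+T)/2$. We claim that

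$$
|z(p)-t(m)|\le\mu\gamma\|m-p\|+\tau\qquad(p\in X\cup V).\tag{13}
$$

There are three cases.

1. If $p$ is a sample, then $z(p)=t(p)$ and (13) is immediate.
2. If $p$ is a vertex of abscissa $T$, then $e-\tau\le z(p)\le e$. Hence $|z(p)-t(m)|\le T-t(m)+\tau$.
3. If $p$ is a vertex with $t(p)\le5$, it is within $5+\tau$ of the sample at $a$, so $0\le z(p)\le11$. Since $t(m)\ge15/(\mu-1)$,
$$
|z(p)-t(m)|\le t(m)\le\tfrac{\mu+1}{2}\big(t(m)-5\big)\le\mu\gamma\|m-p\|.
$$

By (13), $\tilde\lambda(m)\ge-2\tau$. Therefore

$$
\tilde\lambda(x)\ge\Lambda\ge-2\tau.\tag{14}
$$

Next choose vertices $c^-$ and $c^+$ with abscissae in $[s-2\tau,s-\tau]$ and $[s+\tau,s+2\tau]$. The vertex $c^-$ is within $(b-a)/2$ of the sample at $a$. It is at least $(b-a)/2+\tau$ from every sample of abscissa $b$ or more. Hence $z(c^-)\le a$, and likewise $z(c^+)\ge b$.

Suppose that $t(x)\in[a,s]$. In (5), take $p$ to be the sample at $a$ and $q=c^+$. Then

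$$
\tilde\lambda(x)\le-(b-a)+\mu\Big(\frac{b-a}{2}+4\tau\Big)\le-\frac{2-\mu}{2}+8\tau<-2\tau.
$$

For $t(x)\in[s,b]$, the same bound follows with $p=c^-$ and $q$ the sample at $b$. Both contradict (14).

Finally, suppose that $t(x)<\hat t$. A vertex $v$ of abscissa $0$ has $z(v)\le\hat t+\tau$. Taking $(p,q)=(v,c^+)$ gives

$$
-2\tau\le\tilde\lambda(x)\le\hat t+\tau-b+\mu(s+4\tau),
$$

which proves the second claim. ∎

**Theorem 2.** Let $1<\mu<2$ and $D\ge2$, and let $\mathcal X$ be the polytope (11). The following hold for every $\alpha>0$ and every run.

**(a)** If $f_o=t$ and all initial samples have abscissa greater than $5$, then no sample ever has abscissa in $[4,5]$. Consequently, there is one $C^\infty$ cost for which $\delta^{\langle n\rangle}\ge1$ for all $n$, from all these initial designs.

**(b)** If $f_o=t$, all initial samples have abscissa greater than $5$, and $\mu<11/9$, then $\delta^{\langle n\rangle}\ge(11-9\mu)/4-6\tau$ for all $n$. This bound is positive when $\tau$ is small enough.

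**(c)** Let $\sigma=(2-\mu)/2$. If $f_o=t$ and the initial design consists of three points with abscissae $\sigma$, $2\sigma$ and $8$, then $\delta^{\langle n\rangle}=\sigma$ for all $n\ge3$.

*Proof.* (a) If every sample has abscissa greater than $5$, the first claim of (a) and the bound in (b) are immediate. Otherwise consider the first sample that does not. Let $a_0$ be its abscissa, and let $b>5$ be the smallest earlier abscissa. Lemma 4 gives $a_0<3$. This sample comes from Mode $\psi$, so $a_0\ge b/2$ and $b<6$. Put

$$
\bar a=3+\frac{\mu-1}{2\mu}(b-3)+\frac\tau2<3.76.
$$

We claim that, from then on, the largest sampled abscissa $a$ below $b$ lies in $[a_0,\bar a]$. While this holds, $b-a>1$ and $3.75<s<4.88$, so $(a,b)$ is a trap. By Lemma 6, Mode $\psi$ does not change $a$. By Lemma 5, with $t(y)=b$ and $\hat t<3$, Mode $\theta$ only samples abscissae at most $\bar a$. The claim follows by induction, and $[4,5]\subset(\bar a,b)$ is never sampled.

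Now let $g$ be smooth and supported in $[4,5]$, with $g(4.5)=5.5$. By induction, a run for the cost $t-g(t)$ is also a run for $t$. Its sampled values are nonnegative, while the minimum is at most $-1$.

(b) With the same notation, $b>5$ gives

$$
b-\mu s\ge b-\frac{\mu(\bar a+b)}2=\frac{(5-3\mu)b-3(\mu+1)}{4}-\frac{\mu\tau}{4}\ge\frac{11-9\mu}{2}-\frac\tau2.
$$

When the trap forms, $\hat t=a_0>2.5$. Any later sample $x$ that lowers $\hat t$ comes from Mode $\psi$, so $t(x)\ge\hat t/2$. Lemma 6 then gives $t(x)\ge(11-9\mu)/4-6\tau$. The minimum of $t$ is $0$, which proves (b).

(c) Initially $(2\sigma,8)$ is a trap, with $s=4+\sigma$, and

$$
b-\mu s-11\tau=(8-\mu)\sigma-11\tau>\sigma=\hat t.
$$

By Lemma 6, Mode $\psi$ preserves both the trap and $\hat t$. By Lemma 5 with $t(y)=2\sigma$, Mode $\theta$ only samples abscissae in $[\sigma,2\sigma)$, so it preserves them too. ∎

The polygon $P$ has area at least $TH/2$. The tip $\{t\le5\}$ thus occupies at most a fraction $10/T$ of $\mathcal X$, and $T$ can be arbitrarily large. A uniformly random starting point fails in (a) with probability at least $1-10/T$. Theorems 1 and 2 together solve Problem 1.

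**Corollary 1.** Fix $D\ge2$, $\alpha>0$ and $\mu>1$. SMGO with mirrored vertices converges for all polytopes in $\mathbb R^D$, all Lipschitz costs and all initial designs if and only if $\mu\ge2$. The threshold is unchanged if only linear costs are allowed. It is also unchanged if only smooth costs and single starting points are allowed.

### 5.2. Failure on a cube

The polytope (11) is thin and has nearly flat vertices. For $\mu$ close to one, neither feature is needed. Let

$$
\mathcal X=[0,1]^{12},\qquad 1<\mu<\mu_c:=\sqrt6-\sqrt2.
$$

Write $\mathbf 1=(1,\dots,1)$ and $o=\mathbf 1/2$. The *weight* $|c|$ of a vertex is its number of ones. Call a vertex of weight 6 *red* if it has an even number of ones among the first six coordinates, and *blue* otherwise.

A vertex of weight 5 has a zero in each half of the coordinates. Hence every vertex of weight 4 lies coordinatewise below a red vertex. Similarly, every vertex of weight 8 lies above a blue one.

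For small $\varepsilon>0$, the initial design consists of the following $5+924$ points:

- the points $s\mathbf 1$ with $s\in\{0,\ \varepsilon,\ \frac12,\ \frac{1+\varepsilon}2,\ 1-\varepsilon\}$;
- for each red vertex $c$, the *red sample* $(1-\varepsilon^2)c$;
- for each blue vertex $c$, the *blue sample* $c+\varepsilon^2(\mathbf 1-c)$.

Define the convex set

$$
\mathcal K=\big\{x:\ \|x-s\mathbf 1\|\le3\varepsilon^2\ \text{ for some }s\text{ with }|s-\tfrac12|\le\tfrac\varepsilon2\big\}.
$$

We prescribe the cost only on the initial design and on $\mathcal K$:

$$
f_o(x)=
\begin{cases}
\big(\sum_ix_i-6\big)/\sqrt{12}&\text{on }\mathcal K\text{ and at the five points }s\mathbf 1,\\
0.7&\text{at red samples},\\
-0.7&\text{at blue samples}.
\end{cases}\tag{15}
$$

For small $\varepsilon$, these values are 1-Lipschitz, because $1.4<\sqrt2$, $\ 0.7<\sqrt3$ and $\sqrt3+0.7<\sqrt6$.

In Lemmas 7–9, $X$ consists of the initial design and finitely many further points of $\mathcal K$. Then $\gamma=1$, and $\hat x=\mathbf 0$ has value $-\sqrt3$. We take $\varepsilon$ small in terms of $\mu$ and $\alpha$ only. All constants in $O(\cdot)$ are absolute.

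**Lemma 7.** No point satisfies (3).

*Proof.* Suppose that $x$ does, and put $y=\varepsilon\mathbf 1$. Since $f_o(y)-f_o(\mathbf 0)=\|y\|$, condition (3) gives $\|x-y\|\ge\|x\|+\|y\|/\mu$. On the other hand, $x^\top y\ge0$ gives $\|x-y\|^2\le\|x\|^2+\|y\|^2$. Together these imply $\|x\|\le\mu\|y\|/2<\alpha/\mu$, which contradicts (4). ∎

**Lemma 8.** Up to an error $O(\varepsilon)$, the mirrored values are as follows.

| Weight of $c$ | at most 3 | 4 | 6, red | 6, blue | 8 | at least 9 |
|---|---|---|---|---|---|---|
| $z(c)$ | $-\sqrt3$ | $0.7$ | $0.7$ | $-0.7$ | $-0.7$ | $\sqrt3$ |

*Proof.* Let $|c|=j\le6$. Its squared distances to $\mathbf 0$, to $o$, to the nearest vertex of weight 6, and to $\mathbf 1$ are $j$, $3$, $6-j$ and $12-j$. This settles $j\le2$ and $j=6$.

For $j=3$, we have $\|c-s\mathbf 1\|^2=12(s-\frac14)^2+\frac94$. The squared distance to $\varepsilon\mathbf 1$ is thus $3-6\varepsilon+O(\varepsilon^2)$. It is at least $3-3\varepsilon-O(\varepsilon^2)$ to $\mathcal K$, and at least $3-O(\varepsilon^2)$ to the remaining samples. So $w(c)=\varepsilon\mathbf 1$.

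For $j=4$, a red vertex above $c$ gives a sample at squared distance $2(1-\varepsilon^2)^2+4\varepsilon^4<2$. A blue vertex above $c$ gives $2+6\varepsilon^4$. All other samples give at least $3-O(\varepsilon)$. So $w(c)$ is red.

For $j\ge8$, use the same computations with zeros and ones, and the two colors, exchanged. ∎

**Lemma 9.** Every candidate outside $\mathcal K$ has $\tilde\lambda\le-(\mu_c-\mu)+O(\varepsilon)$.

*Proof.* Each point of $X\cup V$ lies in $\mathcal K$ or within $O(\varepsilon)$ of a vertex. A midpoint of two points of $\mathcal K$ lies in $\mathcal K$. So does a candidate formed from points near opposite vertices. Indeed, one of the two is a sample, so either both are multiples of $\mathbf 1$, or both are within $\sqrt6\,\varepsilon^2$ of vertices of weight 6.

Every other candidate is within $O(\varepsilon)$ of a point $m$ of one of three kinds:

- a point $(o+c)/2$ with $c\in V$;
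- the center of a face of dimension $1,\dots,11$;
- a vertex of weight 0, 6 or 12.

For each such $m$, we find distinct vertices $p,q$ whose values in Lemma 8 differ by at least $\mu_cS$, where $S=\|m-p\|+\|m-q\|\ge1$. The lemma then follows from (5).

Unless stated otherwise, $p$ is a nearest vertex of weight at most 3, and $q$ is a nearest vertex of weight at least 9. Their values differ by $2\sqrt3$, so we need

$$
S^2\le12/\mu_c^2=6+3\sqrt3\approx11.196.
$$

Let $m=(o+c)/2$, where by symmetry $j=|c|\le6$. A vertex that differs from $c$ in $d$ coordinates has squared distance $3/4+d/2$ from $m$. If $j\ge3$, the two values of $d$ are $j-3$ and $9-j$, so $S^2\le2(3/2+3)=9$. If $j<3$, then $S^2\le(\sqrt{3/4}+\sqrt{21/4})^2<10$.

In the remaining cases, $m$ has $j$ coordinates equal to $1$, $\ i$ equal to $0$, and $k=12-i-j\le11$ equal to $1/2$. By symmetry, assume $j\le i$. With $u_+=\max\{u,0\}$,

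$$
S=\sqrt{k/4+(j-3)_+}+\sqrt{k/4+(i-3)_+}.
$$

We use the following instance of the Cauchy–Schwarz inequality:

$$
\big(\sqrt{k/4}+\sqrt{u-3k/4}\big)^2\le4u/3.\tag{16}
$$

1. If $i\le3$, then $S^2=k\le11$.
2. If $j\ge3$ and $k\ge1$, then $S^2\le2(k/2+i+j-6)=12-k\le11$.
3. If $j\in\{1,2\}$ and $i\ge4$, then (16) with $u=9-j$ gives $S^2\le32/3$.
4. If $j=0$ and $6\le k\le8$, then $S=\sqrt{k/4}+\sqrt{9-3k/4}$. This decreases in $k$ on that range, and $S^2=6+3\sqrt3$ at $k=6$.
5. If $j=0$ and $k\le5$, take instead $p=\mathbf 0$ and $q$ a nearest vertex of weight 4. Then $S^2=5$ for $k=5$, and (16) with $u=4$ gives $S^2\le16/3$ for $k\le4$. Hence $\mu_cS<2.4<\sqrt3+0.7$, which is the difference of the two values.
6. If $m$ is a vertex of weight 6, pair it with a nearest vertex of weight 3 if it is red, and of weight 9 if it is blue. Then $S=\sqrt3$, and the values differ by $\sqrt3+0.7>\mu_cS$.

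These cases are exhaustive. ∎

**Theorem 3.** Let $\mathcal X=[0,1]^{12}$, $\ 1<\mu<\sqrt6-\sqrt2$ and $\alpha>0$, and let $\varepsilon$ be small enough. For every Lipschitz cost satisfying (15), every run from the above initial design takes all its new samples in $\mathcal K$, and hence within $2\varepsilon$ of the center. In particular, there is a $C^\infty$ cost for which $\delta^{\langle n\rangle}\ge1$ for all $n$.

*Proof.* Suppose that all new samples so far lie in $\mathcal K$. By Lemma 7, the next one comes from Mode $\psi$.

Every $p\in X\cup V$ satisfies $|z(p)|\le\|p-o\|+O(\varepsilon)$. Indeed, either $p\in\mathcal K$ and $z(p)=O(\varepsilon)$, or $\|p-o\|=\sqrt3-O(\varepsilon)$ and $|z(p)|\le\sqrt3$. Thus $\tilde\lambda\ge-O(\varepsilon)$ on $\mathcal K$.

The convex set $\mathcal K$ contains at least two samples, and the midpoint of a closest pair among them is unsampled. Hence $\Lambda\ge-O(\varepsilon)$. By Lemma 9 and (6), the next sample lies in $\mathcal K$. This completes the induction.

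Finally, (15) extends to a smooth function that takes the value $-\sqrt3-1$ at a point away from $\mathcal K$ and the initial design. ∎

## 6. Computational Aspects: A Consistent Vertex Estimate

A value of $\mu$ close to one is recommended in [1]. It can be kept, still without evaluating the vertices beforehand. Replace the mirrored value by the central Set Membership estimate [11]:

$$
z(p)=\tfrac12\Big[\min_{y\in X}\big(f_o(y)+\gamma\|p-y\|\big)+\max_{y\in X}\big(f_o(y)-\gamma\|p-y\|\big)\Big].\tag{17}
$$

Like the nearest sample, this can be computed in one pass over the data.

**Proposition 1.** If (17) is used in (5), the conclusion of Theorem 1 holds on every polytope, for every $\mu>1$ and $\alpha>0$.

*Proof.* The function (17) is $\gamma$-Lipschitz and agrees with $f_o$ on $X$. As in (2),

$$
2(\mu-1)\gamma\operatorname{dist}(x,X\cup V)\le\tilde\lambda(x)\le\lambda(x).
$$

Let $c$ be a vertex with $R(c)=\bar R$, and put $m=(c+w(c))/2$. Then $\operatorname{dist}(m,X)=\bar R/2$. At any vertex $v$, the vectors $c-v$ and $w(c)-v$ form an angle of at most $\varphi$, unless one of them is zero. In either case,

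$$
2\|m-v\|\ge\cos(\varphi/2)\big(\|c-v\|+\|w(c)-v\|\big)\ge\cos(\varphi/2)\,\bar R.
$$

Also, a midpoint attaining $\rho$ in Lemma 3 is at distance at least $\rho-\bar R$ from $X\cup V$. Hence

$$
\Lambda\ge(\mu-1)\gamma\max\big\{\cos(\varphi/2)\,\bar R,\ 2(\rho-\bar R)\big\}.
$$

With (9), this gives the conclusion of Lemma 3. The proof of Theorem 1 is then unchanged. ∎

## 7. Conclusions and Further Work

For the algorithm of Section 3 with $\alpha>0$, mirroring can replace vertex evaluation on all polytopes exactly when $\mu\ge2$. Below that value, even a linear cost can defeat it. The convergence theorem of [1] for sampled vertices is unaffected, and the estimate (17) extends it to arbitrary initial designs for every $\mu>1$.

Two questions about boxes remain open. First, Theorems 1 and 3 place the threshold for convergence on all boxes in $[\sqrt6-\sqrt2,\ \sqrt2]$, and we have not determined it. Second, Theorem 3 uses a special initial design in dimension 12. We do not know whether failure can occur on a cube from a single starting point, which is the setting of the benchmarks in [1].
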